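\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proc}{Step}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RP}{\mathtt{RP}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Breaking the Winner's Curse for Arbitrary Selection Rules with Gaussian Summary Data: Rerandomized Projection Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Mendelian randomization, one association study is commonly used both to build a genetic score and to measure its association with the exposure. Rerandomization removes the resulting winner's curse, but only by replacing the analyst's selection with a different one. We show that the selection can be left as it is. Suppose that the summary statistics are Gaussian with known covariance, that heritability is at most one, and that the selection program can be rerun on artificial inputs. We construct an explicit estimator of the true association of the standardized score selected from the full data. Its root mean squared error is at most $4n^{-1/8}$ at every sample size $n\ge16$, for every measurable selection rule, any number of variants and any linkage disequilibrium. It uses $\lceil n^{1/4}\rceil$ reruns. When risk is averaged over sample sizes in $[N,2N]$, a variant attains the rate $N^{-1/4}$. With at least as many variants as observations, and for the least favorable rule, this rate is minimax optimal, and $n^{-1/8}$ is the minimax rate at a fixed sample size under fourth-power loss, up to a logarithmic factor. Under squared loss at a fixed sample size our lower bound is $n^{-1/6}$. Finally, for any learning algorithm with bounded loss trained on i.i.d.\ $b$-bit records, the risk of the fitted model can be estimated from the training data at rate $(b/N)^{1/4}$, on average over sample sizes. This rate is sharp when $8\log_2N\le b\le N$.
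\end{abstract}

\section{Introduction}

\subsection{Motivation}

Mendelian randomization (MR) estimates a causal effect by dividing the association of a genetic score with an outcome by its association with an exposure. The score is a weighted sum of single nucleotide polymorphisms (SNPs), and its weights are chosen from a genome-wide association study (GWAS) of the exposure. If that study also supplies the denominator, then the noise that made the score look attractive is counted as signal. This is the winner's curse.

Ma, Wang and Wu \cite{MWW} showed how to avoid it without a third sample. They add Gaussian noise before thresholding independent SNPs, and use that noise to form an estimate that is independent of the selection. Rao--Blackwellization then leads to their rerandomized inverse variance weighted (RIVW) estimator. They make a first attempt at correlated instruments and name that case as a topic for further work.

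Selection in practice is much less tidy than thresholding. A score may come from greedy clumping under linkage disequilibrium (LD), followed by fine-mapping and by a tuned prediction algorithm. One can run such a program on noisy data, but it then returns a different score, and the guarantee concerns that other score. The score fitted to the full data is the one that is published and carried into outcome studies. We therefore ask whether its true association can be recovered from the data that produced it, with no assumption on how it was produced.

There is good reason to expect a negative answer. The number of SNPs can far exceed the sample size, so the vector of associations cannot be estimated consistently. No observations are left for validation. The program may be so unstable that a tiny perturbation changes its output completely. We show that the answer is nevertheless positive.

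\subsection{Our contributions}

Our main setting is the Gaussian summary data model with known covariance. The selection rule is an arbitrary measurable map that we are able to rerun. Errors are expressed through an effective dimension $d$, which can be taken of order $\min(p,nh^2)$ for $p$ SNPs, sample size $n$ and heritability at most $h^2$.

In terms of methodology, we introduce the rerandomized projection (RP) estimator (Section \ref{sec:RP}). It applies the noise addition of \cite{MWW} repeatedly to create a chain of data sets, and reruns the rule on each of them. It then fits one association vector to the resulting scores and evaluates the actual score against that vector. The rule is treated as a black box.

In terms of theory, an estimator that sees only the data and the selected score cannot improve on a worst-case mean squared error of order $d/n$, which need not tend to zero (Proposition \ref{prop:blind}). The RP estimator has mean squared error at most $16d^{3/4}/n$, for every rule and at every sample size (Theorem \ref{thm:main}). It is therefore uniformly consistent under bounded heritability, whatever $p$ and the LD matrix may be. This gives consistent MR estimation with the unaltered score, provided that the score is a valid and sufficiently strong instrument (Corollary \ref{coro:MR}). On average over $n\in[N,2N]$, the bound improves to $3\sqrt d/N$ (Theorem \ref{thm:avg}).

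We also prove lower bounds, which apply even to estimators that know the rule completely (Theorem \ref{thm:lower}). The averaged rate is optimal up to a constant. At a fixed $n$ with $p\ge nh^2$, the exponent in Theorem \ref{thm:main} is the minimax exponent under fourth-power loss. Under squared loss at a fixed $n$, we leave a gap between $d^{2/3}/n$ and $d^{3/4}/n$.

Beyond genetics, we determine the optimal rate, averaged over sample sizes, for estimating the bounded risk of a model fitted by an arbitrary algorithm to $b$-bit records (Theorem \ref{thm:iid}). No stability or capacity condition is needed.

\subsection{Existing literature}

MR analyses avoid the winner's curse by selecting in a third sample \cite{ZCWS}, by not selecting at all \cite{YSK}, or by rerandomization \cite{MWW}, which \cite{BRIVW} extends to account for sample structure. Randomized selective inference and data fission \cite{TT,RY,LDWR} allow general rules, but their target is the selection made from the perturbed data. When that target is acceptable, these methods have faster rates than ours.

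For an unrandomized selection, conditional methods rely on a tractable selection event \cite{LSST,AKM}. Simultaneous methods \cite{PoSI} cover all rules, at a width of order $\sqrt{p/n}$ when all scores are allowed. The zoom correction \cite{ZF} treats the largest of several estimates. Among perturbation methods, the closest to ours are \cite{IYF} and \cite{GHR}, which debias the value of a data-driven decision. Both require the decision to solve an optimization problem, and the error bounds in \cite{GHR} use stability or weak coupling.

Guarantees for cross-validation as an estimate of the risk of the full-data fit likewise involve stability or capacity \cite{KR,NUW}. Progressive validation \cite{BKL} needs neither, but it evaluates an average over intermediate fits. Gastpar, Nachum, Shafer and Weinberger \cite{GNSW1,GNSW2} exhibit algorithms whose risk cannot be estimated from the training sample at a given sample size, and relate estimability to a conditional variance. Theorem \ref{thm:iid} shows that, for any one distribution on $b$-bit records, such failures can be confined to a small fraction of the sample sizes in $[N,2N)$ once $N\gg b$. We know of no earlier uniformly consistent estimator for the full-data output of an arbitrary rule in unrestricted dimension.

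Several of our tools are known. The update is Kaczmarz's projection \cite{Kac}. The potential arguments for Theorems \ref{thm:avg} and \ref{thm:iid}(i) are those of online linear regression \cite{CLW,KW}, and updating only after a large error is familiar from \cite{HR}. That nearby sample sizes are hard to tell apart is the idea behind sample amplification \cite{AGSV}. Elder \cite{Elder} used error-correcting codes to create posterior uncertainty, and our code is analyzed with standard information density bounds \cite{PPV}. What we add is the reduction of the winner's curse to online regression, the shift argument that gives a guarantee at one prescribed sample size, and the lower bounds.

\subsection{Summary data framework with arbitrary selection}

Let $\gamma\in\mathbb R^p$ collect the marginal SNP-exposure associations, and let $\hat\gamma$ be its GWAS estimate.

\begin{assumption}[Summary data and selection]\label{as:model}
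(i) $\hat\gamma\sim\Normal(\gamma,R/n)$, where $n>0$ and the positive definite matrix $R$ are known.\\
(ii) The selected weights are $\hat w=w(\hat\gamma)$, where $w:\mathbb R^p\to\mathbb R^p$ is Borel measurable and $w(x)^\top Rw(x)=1$ for all $x$.
\end{assumption}

The exposure model of \cite{MWW} is the case of diagonal $R$. The constraint in (ii) only fixes the scale of the score. A rule that selects nothing can return a default score, and a randomized rule is covered by conditioning on its seed. Our target is the random quantity
\[
\theta=\hat w^\top\gamma .
\]
Write $\|v\|_R^2=v^\top R^{-1}v$. With standardized genotypes and exposure, $R$ is the LD matrix, $\theta$ is the population correlation between the selected score and the exposure, and $\|\gamma\|_R^2\le1$ is the heritability explained by the $p$ SNPs.

\section{Winner's curse}

In this section, we explain why the problem cannot be solved without using the rule itself.

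Let $\hat\Gamma$ be the estimated SNP-outcome associations, with mean $\beta\gamma$, where $\beta$ is the causal effect. Inverse variance weighting after any selection has the form $\hat w^\top\hat\Gamma/\hat w^\top\hat\gamma$. Given $\hat\gamma$, its numerator has mean $\beta\theta$, so the curse lies in the use of $\hat w^\top\hat\gamma$ for $\theta$. The error can be of order $\sqrt{p/n}$, as it is when $R=I$, $\gamma=0$ and $w(x)=x/\|x\|$.

One might first shrink $\hat\gamma$, or apply some other correction that depends on the data and on the selected weights. In the worst case, no such correction improves on the trivial estimators $0$ and $\hat w^\top\hat\gamma$ by more than a constant factor. Here and below, $c$ and $C$ are positive universal constants that may change from line to line.

\begin{prop}[The data and the winner are not enough]\label{prop:blind}
Let $p\ge2$ and $h>0$. For every measurable function $T$, there are a rule $w$ and a vector $\gamma$ with $\|\gamma\|_R=h$ such that, under Assumption \ref{as:model},
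\[
\E\{T(\hat\gamma,\hat w)-\theta\}^2\ge c\min(h^2,p/n).
\]
\end{prop}

It is also not enough to rerun the rule on perturbed data and report the held-out performance of the reruns. Suppose that the rule returns $u$ or $-u$ according to a remote decimal digit of $\hat\gamma_1$. The reruns have average performance near zero, while $\theta=\pm u^\top\gamma$. This example also suggests a remedy, since each rerun does measure $u^\top\gamma$. We should record the direction of each rerun together with its performance.

\section{Rerandomized projection estimator}\label{sec:RP}

\subsection{Winner's curse removal}

The construction uses a noise level $\eta>0$, a number $M$ of reruns, and a pilot estimator of $\gamma$. The pilot need not be consistent and may be identically zero. Put $r=\sqrt{1+\eta^2}$ and $\sigma=\sqrt{2/n}$, and draw $Z_0,\dots,Z_M$ independently from $\Normal(0,R)$.

\begin{proc}[Centering]
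Let $\hat\gamma^\pm=\hat\gamma\pm Z_0/\sqrt n$. Compute the pilot $\tilde\gamma$ from $\hat\gamma^-$, and set $x_0=(\hat\gamma^+-\tilde\gamma)/\sigma$.
\end{proc}

\begin{proc}[Repeated rerandomization]
For $k=1,\dots,M$, compute
\begin{equation}\label{eq:chain}
x_k=\frac{x_{k-1}+\eta Z_k}{r},\qquad y_k=r^{k-1}\Big(x_{k-1}-\frac{Z_k}{\eta}\Big),
\end{equation}
and rerun the rule to obtain $w_k=w\big((\hat\gamma^-+\tilde\gamma+\sigma x_k)/2\big)$.
\end{proc}

For $k=0$, the last formula returns the actual score $\hat w$. Up to scale, $x_k$ is the randomized statistic of \cite{MWW} computed from $x_{k-1}$, and $y_k$ is their initial estimator. Given $\hat\gamma^-$, the two are independent. Hence $w_k^\top y_k$ is an unbiased measurement of $w_k^\top(\gamma-\tilde\gamma)/\sigma$.

\begin{proc}[Projection]\label{step:proj}
Start from $g=0$. For $k=M,M-1,\dots,1$, update
\[
g\ \leftarrow\ g+Rw_k\,w_k^\top\Big(\frac{M-k+1}{M}\,y_k-g\Big).
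\]
The RP estimator is $\hat\theta_\RP=\hat w^\top(\tilde\gamma+\sigma g)$.
\end{proc}

Two observations motivate this step. The first is that a rule cannot surprise us very often. If the current vector mispredicts the association of a score by $u$, then projecting onto a measurement of that score lowers its squared distance from the truth by $u^2$, up to measurement noise. The total distance available is bounded. Most scores along the chain must therefore be predicted well, even if the vector never comes close to the truth.

The second observation is that the actual score is not a special member of the chain. Adding one more link at the top amounts to multiplying the signal by $r$, and for small $\eta$ this barely changes the distribution of the whole chain. The weights $(M-k+1)/M$ average over the length of the chain, so that its other end plays no special role either.

\subsection{Causal effect estimator}

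\begin{proc}[Estimation and inference]\label{step:MR}
Let $\hat\beta_\RP=\hat w^\top\hat\Gamma/\hat\theta_\RP$. With $\sigma_Y$ and $\delta$ as in Corollary \ref{coro:MR}, report the confidence set
\[
\mathcal B_\alpha=\Big\{\beta_0:\ (\hat w^\top\hat\Gamma-\beta_0\hat\theta_\RP)^2\le(\sigma_Y^2+\beta_0^2\delta^2)/\alpha\Big\}.
\]
\end{proc}

The outcome study enters only through $\hat w^\top\hat\Gamma$. No outcome data are needed for the SNPs that appear in the reruns.

\section{Theoretical investigations}

We first analyze the projection step, then bound the risk of the RP estimator, and finally turn to optimality. All proofs are in the Supplementary Material at the end of the paper.

\subsection{Notation and assumptions}\label{sec:notation}

The effective dimension $d$ measures the accuracy of the pilot.

\begin{assumption}[Pilot estimator]\label{as:pilot}
For a known $d\ge16$, we have $\E\|\tilde\gamma-\gamma\|_R^3\le(d/n)^{3/2}$.
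\end{assumption}

If $\|\gamma\|_R\le h$, then $\tilde\gamma=0$ allows $d=\max(16,nh^2)$. With no restriction on $\gamma$, the pilot $\tilde\gamma=\hat\gamma^-$ allows $d=\max(16,2p+2)$, because $n\|\hat\gamma^--\gamma\|_R^2\sim2\chi_p^2$. A better pilot, for instance one that exploits sparsity, gives a smaller $d$.

Replacing data vectors $v$ by $R^{-1/2}v$ and weights $w$ by $R^{1/2}w$ reduces every statement to the case $R=I$. We make this reduction in the lemmas and proofs. The vectors $\hat\gamma^\pm$ are then independent $\Normal(\gamma,\sigma^2I)$. Conditionally on $\hat\gamma^-$, we have
\[
x_0\sim\Normal(\mu,I),\qquad \mu=(\gamma-\tilde\gamma)/\sigma,
\]
and $w_k=f(x_k)$ for a fixed map $f$ into the unit sphere. Let $G_K$ be the result of starting from $g=0$ and applying the unweighted updates
\[
g\leftarrow g+f(x_k)f(x_k)^\top(y_k-g),\qquad k=K,\dots,1 .
\]
Write $\E_\nu$ for expectation when $x_0\sim\Normal(\nu,I)$, with $f$ held fixed, and define
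\[
L_K=\E_\mu\{f(x_0)^\top(G_K-\mu)\}^2,\qquad V_K(s)=\E_{s\mu}\|G_K/s-\mu\|^2 .
\]

\subsection{Properties of the projection step}

The first lemma expresses the error in the selected direction through errors for the whole vector, which do not involve the actual selection.

\begin{lem}[Risk identity]\label{lem:identity}
For every measurable map $f$ into the unit sphere, every $\mu$ and every $K\ge0$,
\[
L_K=\eta^{-2}+V_K(1)-V_{K+1}(r).
\]
\end{lem}

The right side would telescope over $K$ if $r$ were one. The second lemma controls the discrepancy.

\begin{lem}[Change of signal strength]\label{lem:shift}
Let $G$ be a measurable function of $(x_0,Z_1,\dots,Z_K)$ with at most linear growth. Put $U_s=\|G/s-\mu\|^2$ and $V(s)=\E_{s\mu}U_s$. For $s\ge1$,
\[
|V'(s)|\le(\|\mu\|+3)\,(\E_{s\mu}U_s^2)^{1/2}+\|\mu\|^2 .
\]
\end{lem}

Neither lemma involves the dimension or any regularity of $f$.

\subsection{Properties of the RP estimator}

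\begin{thm}[Winner's curse removal for every rule]\label{thm:main}
Let Assumptions \ref{as:model} and \ref{as:pilot} hold, and take $\eta=d^{-3/8}$ and $M=\lceil d^{1/4}\rceil$. Then
\[
\E(\hat\theta_\RP-\theta)^2\le\frac{16\,d^{3/4}}{n}.
\]
In particular, if $\|\gamma\|_R\le1$ and $n\ge16$, the choice $\tilde\gamma=0$ and $d=n$ gives root mean squared error at most $4n^{-1/8}$, for all $p$, $R$ and $w$.
\end{thm}

The bound concerns the realized association of the selected score, and not only its expectation. The consequence for MR is as follows.

\begin{coro}[Causal inference after arbitrary selection]\label{coro:MR}
In the setting of Theorem \ref{thm:main}, put $\delta=4d^{3/8}/\sqrt n$. Suppose that $\hat\Gamma=\beta\gamma+\varepsilon$, where $\varepsilon$ is independent of $(\hat\gamma,Z_0,\dots,Z_M)$, has mean zero, and has covariance at most $\sigma_Y^2R$ for a known $\sigma_Y$. Then $\Prob(\beta\in\mathcal B_\alpha)\ge1-\alpha$. Along any sequence of problems in which $\beta$ is bounded and $|\theta|/(\sigma_Y+\delta)\to\infty$ in probability,
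\[
\hat\beta_\RP-\beta=O_{\mathrm p}\big((\sigma_Y+\delta)/|\theta|\big)=o_{\mathrm p}(1).
\]
\end{coro}

Balanced horizontal pleiotropy can be included in $\varepsilon$. With $d=n$, the strength condition asks that the share $\theta^2$ of exposure variance explained by the score be large compared with $n^{-1/4}+\sigma_Y^2$. There is no condition on the threshold, on the number of selected SNPs, on dominant instruments or on the LD pattern.

\subsection{Averaging over the sample size}

A faster rate is available if risk is averaged over $n\in[N,2N]$, which we treat as a real parameter. The rule $w(\cdot\,;n)$ may depend on $n$ in any jointly measurable way, and we assume that it can be rerun at smaller sample sizes.

Given $\hat\gamma$ at sample size $n$, let $S_t$, $0\le t\le n$, equal $t\hat\gamma$ plus an independent Brownian bridge on $[0,n]$ with covariance parameter $R$. Then $S$ is a Brownian motion with drift $\gamma$, so it replays the accrual of the study. Put $M=\lceil\sqrt d\,\rceil$ and $m=N/M$. Write $n=t_0+Jm$ with $t_0\in[N,N+m)$ and $J$ an integer, and let $t_j=t_0+jm$. Starting from a pilot $g_0$ computed from $S_N/N$, set
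\[
w_j=w(S_{t_j}/t_j;\,t_j),\qquad g_{j+1}=g_j+Rw_jw_j^\top\Big(\frac{S_{t_{j+1}}-S_{t_j}}{m}-g_j\Big),\qquad 0\le j<J .
\]
The estimator of $\theta_n=w(\hat\gamma;n)^\top\gamma$ is $\hat\theta_n=w(\hat\gamma;n)^\top g_J$.

\begin{thm}[Average risk]\label{thm:avg}
Let Assumption \ref{as:model} hold for each $n\in[N,2N]$, and suppose that $\E\|g_0-\gamma\|_R^2\le d/N$ for a known $d\ge1$. Then
\[
\frac1N\int_N^{2N}\E(\hat\theta_n-\theta_n)^2\,\mathrm dn\le\frac{3\sqrt d}{N}.
\]
\end{thm}

By Markov's inequality, the risk is at most $3\sqrt d/(\epsilon N)$ outside a fraction $\epsilon$ of the sample sizes. The exceptional set may depend on $\gamma$ and on the rule.

\subsection{Optimality}

For $h\in(0,\infty]$ and $q\in\{2,4\}$, define
\[
\mathfrak R_q(n)=\sup_w\ \inf_{\hat\theta}\ \sup_{\|\gamma\|_R\le h}\E|\hat\theta-\theta|^q .
\]
The infimum is over all estimators, which may be randomized and may know the rule. Define $\overline{\mathfrak R}_2(N)$ in the same way, with the average risk of Theorem \ref{thm:avg} in place of $\E|\hat\theta-\theta|^q$.

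\begin{thm}[Minimax rates]\label{thm:lower}
There is a universal constant $d_0$ such that the following hold under Assumption \ref{as:model}, for every $R$.
\begin{itemize}
\item[(i)] If $d=\min(p,Nh^2)\ge d_0$, then $\ c\sqrt d/N\le\overline{\mathfrak R}_2(N)\le3\sqrt d/N$.
\item[(ii)] If $d=\min(p,nh^2)\ge d_0$, then $\ c\,d^{2/3}/n\le\mathfrak R_2(n)\le Cd^{3/4}/n$.
\item[(iii)] If $d=nh^2$ and $d_0\le d\le p$, then $\ c\,d^{3/2}/n^2\le\mathfrak R_4(n)\le Cd^{3/2}(\log d)^2/n^2$.
\end{itemize}
\end{thm}

Measured in standard errors $n^{-1/2}$, the worst-case error is $d^{1/2}$ without access to the rule. With access, it is $d^{1/4}$ on average over sample sizes, and $d^{3/8}$ up to logarithms at a fixed sample size under fourth-power loss. Part (ii) shows that a fixed sample size is strictly harder than the average under squared loss as well.

The lower bounds hide codewords in $\gamma$. As the sample size grows, each codeword passes from being undetectable to being known, and it must spend some time in between. The least favorable rule selects a candidate that is currently in this intermediate state.

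\section{Extensions}

\subsection{Smoothing over randomization}

As with the smoothed estimator of \cite{MWW}, the dependence on the random seed can be removed. By Jensen's inequality, Theorems \ref{thm:main} and \ref{thm:avg} remain true for an average over independent seeds, and for the conditional expectation given $\hat\gamma$. If the rule is constant, the last update in Step \ref{step:proj} gives $\hat w^\top g=\hat w^\top y_1$, and so $\E[\hat\theta_\RP\mid\hat\gamma]=\hat w^\top\hat\gamma$. The fully smoothed estimator thus reduces to the usual one when there is no selection.

\subsection{Non-Gaussian data and arbitrary learning algorithms}

Let $W_1,W_2,\dots$ be i.i.d.\ with law $P$. A measurable algorithm maps $W_1,\dots,W_n$ to a function $f_n$ with values in $[0,1]$, such as the loss of a fitted predictor. The target is $\theta_n=\int f_n\,\mathrm dP$. Given a reference law $Q$, we replace projection by exponential tilting, as in \cite{KW}. Set $Q_N=Q$ and, for $n\ge N$,
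\begin{equation}\label{eq:EG}
\hat\theta_n=\int f_n\,\mathrm dQ_n,\qquad \mathrm dQ_{n+1}\propto\exp\big[\kappa\{f_n(W_{n+1})-\hat\theta_n\}f_n\big]\,\mathrm dQ_n .
\end{equation}
The estimator $\hat\theta_n$ uses only the observations on which $f_n$ was trained.

\begin{thm}[Risk estimation for every algorithm]\label{thm:iid}
(i) Suppose that $\KL(P\,\|\,Q)\le D$ for a known $D>0$. For integers $N,T\ge1$ and $\kappa=\sqrt{8D/T}$, every algorithm satisfies
\[
\frac1T\sum_{n=N}^{N+T-1}\E(\hat\theta_n-\theta_n)^2\le\sqrt{\frac{D}{2T}} .
\]
On a sample space of size $2^b$, this holds for all $P$ with $Q$ uniform and $D=b\log2$.\\
(ii) Let $N$ exceed a universal constant, and let $b$ be an integer with $8\log_2N\le b\le N$. There is an algorithm on a sample space of size $2^b$ for which every sequence of estimators $\hat\theta_n(W_1,\dots,W_n)$ satisfies
\[
\sup_P\frac1N\sum_{n=N}^{2N-1}\E(\hat\theta_n-\theta_n)^2\ge c\sqrt{b/N}.
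\]
\end{thm}

Uniform convergence over all functions on this space needs a sample of order $2^b$. Part (i) needs only $N\gg b$, although computing \eqref{eq:EG} may take time exponential in $b$. For a binary trait and a known genotype distribution, one can take $D=\log2$ whatever the number of SNPs, by letting $Q$ assign the trait by a fair coin.

Unlike in the Gaussian model, averaging over $n$ cannot be dropped here. The following example is in the spirit of \cite{Elder,GNSW1}. Take a prime $q\in[4n^2,8n^2]$, and let $W=(U,\varphi(U))$ with $U$ uniform on $\mathbb F_q$. Draw $\varphi$ uniformly from the polynomials of degree at most $n$ whose coefficient of $x^n$ is $0$ or $1$. With probability at least $7/8$, the $n$ observed values of $U$ are distinct, and then exactly two such polynomials fit the data. Let $f_n$ be the indicator of the graph of the one with degree below $n$. Given the data, $\theta_n$ equals $1$ or $n/q$ with equal probability, although $b=O(\log n)$.

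\section{Closing remarks}

In the Gaussian summary data model with bounded heritability, the winner's curse can be removed consistently without changing the selection and without understanding it. It is enough to be able to rerun it.

The results have limits. They assume a known covariance matrix, and they do not cover a choice made by human judgment that cannot be repeated. The worst-case rates are slow, as Theorem \ref{thm:lower} shows they must be, and the confidence set in Step \ref{step:MR} will be wide at present GWAS sizes. We have not studied numerical performance. It remains open to close the gap in Theorem \ref{thm:lower}(ii), and to find error bars that shrink when the rule happens to be stable.

\appendix
\section*{Supplementary Material}

Throughout, $R=I$, as explained in Section \ref{sec:notation}. We repeatedly use the following fact. If $\|f\|=1$ and $g^+=g+ff^\top(y-g)$, then for every $\nu$,
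\begin{equation}\label{eq:pyth}
\|g^+-\nu\|^2=\|g-\nu\|^2-\{f^\top(g-\nu)\}^2+\{f^\top(y-\nu)\}^2 .
\end{equation}
Indeed, the update replaces the component of $g$ along $f$ by that of $y$ and leaves the rest unchanged.

\section{Proof of Proposition \ref{prop:blind}}

Let $u$ be uniform on the unit sphere, let $\varsigma$ be an independent fair sign, and put $\gamma=hu$. Let $P_x$ be the projection onto the orthogonal complement of $x$. Take $w(x)=\varsigma P_xu/\|P_xu\|$, defined arbitrarily on the null set where this formula fails. Then $\theta=\varsigma h\|P_{\hat\gamma}u\|$.

Given $\hat\gamma$, the density of $u$ depends only on $u^\top\hat\gamma$. Changing the signs of both $P_{\hat\gamma}u$ and $\varsigma$ therefore preserves the conditional law. It also preserves $\hat w$ and changes the sign of $\theta$. Hence $\E[\theta\mid\hat\gamma,\hat w]=0$, and the risk of $T$, averaged over $(u,\varsigma)$, is at least
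\[
\E\theta^2=h^2\,\E\frac{\chi^2_{p-1}}{\chi^2_{p-1}+(\sqrt n\,h+\zeta)^2}\ge\frac{c\,h^2p}{p+nh^2}.
\]
Here $\zeta\sim\Normal(0,1)$ is independent of $\chi^2_{p-1}$. The inequality follows by restricting to the event $\{\chi^2_{p-1}\ge p/4,\ |\zeta|\le1\}$, whose probability is bounded below. Some value of $(u,\varsigma)$ has at least this risk. \qed

\section{Proofs of the upper bounds}

\subsection{Proof of Lemma \ref{lem:identity}}

Suppose that $x_0\sim\Normal(\nu,I)$. By induction, $x_k\sim\Normal(r^{-k}\nu,I)$. The jointly Gaussian vectors $x_{k-1}+\eta Z_k$ and $x_{k-1}-Z_k/\eta$ are uncorrelated. Therefore
\begin{equation}\label{eq:yk}
y_k\sim\Normal(\nu,\,r^{2k}\eta^{-2}I),\qquad\text{independently of }(x_k,Z_{k+1},Z_{k+2},\dots).
\end{equation}

Now take $\nu=r\mu$ and consider $G_{K+1}$. The shifted sequence $x_k'=x_{k+1}$ is a chain of the form \eqref{eq:chain} started from $\Normal(\mu,I)$, and its measurements are $y_k'=y_{k+1}/r$. Each update is linear in $(g,y_k)$. After the updates $k=K+1,\dots,2$, the current vector is thus $rG_K'$, where $G_K'$ is computed from the shifted chain. The pair $(x_1,G_K')$ has the law of $(x_0,G_K)$ under $\E_\mu$. Applying \eqref{eq:pyth} to the last update and dividing by $r^2$ gives
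\[
\|G_{K+1}/r-\mu\|^2=\|G_K'-\mu\|^2-\{f(x_1)^\top(G_K'-\mu)\}^2+\{f(x_1)^\top(y_1/r-\mu)\}^2 .
\]
By \eqref{eq:yk}, the last term has mean $\eta^{-2}$. Taking expectations yields $V_{K+1}(r)=V_K(1)-L_K+\eta^{-2}$. \qed

\subsection{Proof of Lemma \ref{lem:shift}}

Linear growth allows differentiation under the Gaussian integral, so
\[
V'(s)=\E_{s\mu}\big[U_s\,\mu^\top(x_0-s\mu)\big]+\E_{s\mu}[\partial_sU_s].
\]
By the Cauchy--Schwarz inequality, the first term is at most $\|\mu\|(\E_{s\mu}U_s^2)^{1/2}$ in absolute value. For the second, $\partial_sU_s=-(2/s)\{U_s+\mu^\top(G/s-\mu)\}$, and hence $|\partial_sU_s|\le3U_s+\|\mu\|^2$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{coro:MR}}

Condition on $\hat\gamma^-$ and write $a=\|\mu\|$. Run the recursions for $G_1,\dots,G_M$ side by side. Update $k$ acts on $M-k+1$ of them, and the others are still zero at that time. Their average therefore follows the recursion in Step \ref{step:proj}, and $g=M^{-1}\sum_{K=1}^MG_K$. Since $\hat\theta_\RP-\theta=\sigma f(x_0)^\top(g-\mu)$, Jensen's inequality and Lemma \ref{lem:identity} give
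\begin{equation}\label{eq:tele}
\sigma^{-2}\,\E\big[(\hat\theta_\RP-\theta)^2\mid\hat\gamma^-\big]\le\frac1M\sum_{K=1}^ML_K\le\frac1{\eta^2}+\frac{V_1(1)}{M}+\frac1M\sum_{K=2}^M\{V_K(1)-V_K(r)\}.
\end{equation}

Let $K\le M$ and $s\ge1$. By \eqref{eq:pyth} and \eqref{eq:yk}, under $\E_{s\mu}$ we have
\[
\|G_K/s-\mu\|^2\le a^2+H,\qquad H=\eta^{-2}\sum_{k=1}^Kr^{2k}\zeta_k^2 ,
\]
where each $\zeta_k=\eta r^{-k}f(x_k)^\top(y_k-s\mu)$ is standard normal. In particular, $V_1(1)\le a^2+1+\eta^{-2}\le a^2+d$.

Since $d\ge16$, we have $M\le\frac32d^{1/4}$ and $r^{2M}\le e^{M\eta^2}\le e^{3/8}$. Minkowski's inequality gives $(\E H^2)^{1/2}\le\sqrt3\,e^{3/8}M\eta^{-2}\le4d$. Also $\|G_K\|\le\sum_k\|y_k\|$, so Lemma \ref{lem:shift} applies and yields
\[
|V_K'(s)|\le(a+4)(a^2+4d)\le(a+\sqrt d)(a^2+4d).
\]
As $r-1\le\eta^2/2$, the right side of \eqref{eq:tele} is at most
\[
d^{3/4}+\frac{a^2+d}{d^{1/4}}+\frac{(a+\sqrt d)(a^2+4d)}{2d^{3/4}} .
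\]
Assumption \ref{as:pilot} implies $\E a^j\le d^{j/2}$ for $j=1,2,3$. The expectation of the last display is therefore at most $(1+2+5)d^{3/4}$. Multiplying by $\sigma^2=2/n$ proves the theorem.

For the corollary, write $\hat w^\top\hat\Gamma-\beta\hat\theta_\RP=\hat w^\top\varepsilon+\beta(\theta-\hat\theta_\RP)$. The product of the two terms has mean zero, so the second moment of the sum is at most $\sigma_Y^2+\beta^2\delta^2$. Markov's inequality gives the coverage. The same sum equals $\hat\theta_\RP(\hat\beta_\RP-\beta)$, and $\hat\theta_\RP/\theta\to1$ in probability under the strength condition. This gives the rate. \qed

\subsection{Proof of Theorem \ref{thm:avg}}

Fix $t_0\in[N,N+m)$. The risks at $n=t_0,\dots,t_{M-1}$ can all be computed from one Brownian motion $S$ with drift $\gamma$ on $[0,\infty)$ and one sequence $g_0,\dots,g_M$. The vector $(S_{t_{j+1}}-S_{t_j})/m$ is $\Normal(\gamma,I/m)$ and is independent of $(w_j,g_j)$. By \eqref{eq:pyth},
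\[
\E(\hat\theta_{t_j}-\theta_{t_j})^2=\frac1m+\E\|g_j-\gamma\|^2-\E\|g_{j+1}-\gamma\|^2 .
\]
The average over $j=0,\dots,M-1$ is at most $(M+d/M)/N\le3\sqrt d/N$. Averaging over $t_0$ completes the proof. \qed

\subsection{Upper bounds in Theorem \ref{thm:lower}}

Parts (i) and (ii) follow from Theorems \ref{thm:avg} and \ref{thm:main}, with the pilot equal to zero or to its own input. For (iii), put $x_0=\sqrt n\,\hat\gamma$, $\mu=\sqrt n\,\gamma$ and $f(x)=w(x/\sqrt n)$. Then $\|\mu\|\le\sqrt d$, and we must estimate $\vartheta=f(x_0)^\top\mu=\sqrt n\,\theta$.

\emph{One tolerance.} Fix $t\in[d^{3/8},\sqrt d\,]$ and use the chain \eqref{eq:chain} with $\eta=8\sqrt{\log d}/t$, which is at most one for $d\ge d_0$. Let $\Pi$ be the projection onto the ball of radius $2\sqrt d$ about the origin. This ball contains $r\mu$. Redefine $G_0=0$ and
\[
G_{K+1}=\Pi\big[r\{G_K'+f(x_1)\,v\,\ind(|v|>t/2)\}\big],\qquad v=f(x_1)^\top(y_1/r-G_K'),
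\]
where $G_K'$ is $G_K$ computed from the shifted chain. Define $V_K$ as before. When $x_0$ has mean $r\mu$, we have $v=\zeta/\eta-u$, where $u=f(x_1)^\top(G_K'-\mu)$ and $\zeta\sim\Normal(0,1)$ is independent of $u$. By \eqref{eq:pyth},
\[
\|G_{K+1}/r-\mu\|^2\le\|G_K'-\mu\|^2+(\zeta^2/\eta^2-u^2)\,\ind(|v|>t/2).
\]
Suppose that $|\zeta|\le2\sqrt{\log d}$, so that $|\zeta|/\eta\le t/4$. Then $|v|>t/2$ forces $|u|>t/4$, so the last term is nonpositive. If also $|u|>t$, the last term is at most $-15t^2/16$. The event $|\zeta|>2\sqrt{\log d}$ contributes at most $\eta^{-2}\E[\zeta^2\ind(|\zeta|>2\sqrt{\log d})]\le1$ to the expectation. Hence
\[
\frac{t^2}{2}\,\Prob_\mu\big(|f(x_0)^\top G_K-\vartheta|>t\big)\le V_K(1)-V_{K+1}(r)+1 .
\]
Since $\|G_K/s-\mu\|^2\le9d$ for $s\ge1$, Lemma \ref{lem:shift} gives $|V_K(1)-V_K(r)|\le C\eta^2d^{3/2}$ for all $K$. Draw $K$ uniformly from $\{0,\dots,\lceil d\rceil-1\}$, and put $\hat\vartheta_t=f(x_0)^\top G_K$. Telescoping, with $V_0(1)\le d$ and $\eta^2d^{3/2}\ge1$, gives
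\begin{equation}\label{eq:tail}
\Prob_\mu(|\hat\vartheta_t-\vartheta|>t)\le Cd^{3/2}t^{-4}\log d .
\end{equation}

\emph{Combining tolerances.} We use Lepski's intersection rule. Let $t_j=2^{-j}\sqrt d$, and let $J$ be the largest index with $t_J\ge d^{3/8}$. Put $I_0=[-t_0,t_0]$, which always contains $\vartheta$, and $I_j=[\hat\vartheta_{t_j}-t_j,\hat\vartheta_{t_j}+t_j]$ for $1\le j\le J$. Let $\hat\vartheta$ be the midpoint of the last nonempty set among $I_0\cap\dots\cap I_j$, $0\le j\le J$. If $I_0,\dots,I_j$ all contain $\vartheta$, then $|\hat\vartheta-\vartheta|\le2t_j$. Considering the first interval that misses $\vartheta$ and using \eqref{eq:tail},
\[
\E|\hat\vartheta-\vartheta|^4\le(2t_J)^4+\sum_{j=1}^J(4t_j)^4\,\Prob(\vartheta\notin I_j)\le Cd^{3/2}(\log d)^2 .
\]
Dividing by $n^2$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:iid}(i)}

Put $u_n=\kappa\{f_n(W_{n+1})-\hat\theta_n\}$, so that $|u_n|\le\kappa$. By Hoeffding's lemma,
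\[
\KL(P\|Q_{n+1})-\KL(P\|Q_n)=-u_n\theta_n+\log\int e^{u_nf_n}\,\mathrm dQ_n\le-u_n(\theta_n-\hat\theta_n)+\frac{\kappa^2}{8}.
\]
Given $W_1,\dots,W_n$, the mean of $u_n$ is $\kappa(\theta_n-\hat\theta_n)$. Taking expectations and summing over $n$ bounds the average risk by $D/(\kappa T)+\kappa/8=\sqrt{D/(2T)}$. \qed

\section{Proofs of the lower bounds}

\subsection{A code that is often ambiguous}

Let $\mathcal C$ be a finite set of unit vectors in $\mathbb R^L$, and let $X$ be uniform on $\mathcal C$. Put $Y_s=sX+B_s$, where $B$ is an independent standard Brownian motion. The posterior of $X$ given $Y_s$ is $\pi_s(v)\propto\exp(v^\top Y_s)$. Call $Y_s$ \emph{ambiguous} if $\pi_s(v)\in[1/4,1/2]$ for some $v\in\mathcal C$, and let $A(s)$ be the probability of this event.

\begin{lem}\label{lem:code}
There are universal constants $u_0,C_0,c_0>0$ such that, for every sufficiently large $L$, some $\mathcal C$ satisfies $v^\top v'\le1/2$ for all distinct $v,v'\in\mathcal C$, and
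\[
\int_{s_-}^{s_+}A(s)\,\mathrm ds\ge c_0,\qquad\text{where } s_\pm=u_0L\pm C_0\sqrt L .
\]
\end{lem}

\begin{proof}
Draw $m=\lceil e^{L/20}\rceil$ codewords independently and uniformly from $\{\pm L^{-1/2}\}^L$, treating them as distinct labels. By Hoeffding's inequality, the separation condition fails with probability at most $m^2e^{-L/8}=o(1)$.

Let $q_s$ be the density that $Y_s$ would have if $X$ were uniform on the whole cube. The density of $Y_s$ given $X=v$ is $e^{\iota(v,y)}q_s(y)$, where
\[
\iota(v,y)=\sum_{l=1}^L\big\{v_ly_l-\log\cosh(y_l/\sqrt L)\big\}.
\]
With $u=s/L$, the variable $\iota(X,Y_s)$ is a sum of $L$ independent copies of $\psi(u+\sqrt u\,\zeta)$, where $\psi(z)=z-\log\cosh z$ and $\zeta\sim\Normal(0,1)$. Since $\psi$ is 2-Lipschitz, its variance is at most $4s$. Its mean is $L\,\mathcal I(u)$, where $\mathcal I(u)$ is the mutual information of the Gaussian channel with a uniform $\pm1$ input and signal-to-noise ratio $u$. The function $\mathcal I$ increases from $0$ to $\log2$. Its derivative is half the minimum mean squared error of the input \cite{GSV}, which is positive.

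Define $u_0$ by $\mathcal I(u_0)=1/20$. By Chebyshev's inequality, for a large enough $C_0$ and all large $L$,
\[
\Prob\{\iota(X,Y_{s_+})\ge\log m+10\}\ge0.99,\qquad \Prob\{\iota(X,Y_{s_-})\le\log m-10\}\ge0.99 .
\]
Given $(X,Y_s)$, each of the other codewords $v$ has $\E e^{\iota(v,Y_s)}=1$. Since $\pi_s(v)\propto e^{\iota(v,Y_s)}$, Markov's inequality gives $\Prob\{\pi_{s_+}(X)<1/2\}\le0.01+e^{-10}$. In the other direction, at most four codewords have posterior probability at least $1/4$. For every code it follows that
\[
\Prob\{\pi_{s_-}(X)\ge1/4,\ \iota(X,Y_{s_-})\le\log m-10\}\le\frac1m\int4\,me^{-10}q_{s_-}(y)\,\mathrm dy=4e^{-10}.
\]
Averaging over the random code, we conclude that some separated code satisfies
\begin{equation}\label{eq:cross}
\Prob\{\pi_{s_+}(X)\ge1/2\}-\Prob\{\pi_{s_-}(X)\ge1/4\}\ge0.9 .
\end{equation}

Fix this code. Let $\ell_s=\log\pi_s(X)=X^\top Y_s-\log\sum_ve^{v^\top Y_s}$, and let $\bar v_s$ be the posterior mean. The function $y\mapsto\log\sum_ve^{v^\top y}$ has gradient $\bar v_s$ and Laplacian $1-\|\bar v_s\|^2$ at $Y_s$. By It\^o's formula,
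\[
\mathrm d\ell_s=\tfrac12\|X-\bar v_s\|^2\,\mathrm ds+(X-\bar v_s)^\top\mathrm dB_s .
\]
Take a fixed smooth nondecreasing function $\chi$ that equals $0$ below $\log(1/4)$ and $1$ above $\log(1/2)$. By \eqref{eq:cross} and It\^o's formula again,
\[
0.9\le\E\chi(\ell_{s_+})-\E\chi(\ell_{s_-})=\frac12\int_{s_-}^{s_+}\E\big[(\chi'+\chi'')(\ell_s)\,\|X-\bar v_s\|^2\big]\,\mathrm ds\le C\int_{s_-}^{s_+}A(s)\,\mathrm ds .
\]
The last step uses $\|X-\bar v_s\|\le2$, and the fact that $(\chi'+\chi'')(\ell_s)$ vanishes unless $Y_s$ is ambiguous.
\end{proof}

\subsection{Lower bounds in Theorem \ref{thm:lower}}

Take $L$ large enough that $u_0L/2\le s_-\le s_+\le2u_0L$. For known amplitudes $\epsilon_1,\dots,\epsilon_k>0$, use the prior
\[
\gamma=(\epsilon_1X_1,\dots,\epsilon_kX_k,0),
\]
where the $X_i$ are independent and uniform on the code of Lemma \ref{lem:code}. Block $i$ of $\hat\gamma$, multiplied by $n\epsilon_i$, is a copy of $Y_s$ with $s=n\epsilon_i^2$. The blocks are independent.

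The rule finds the first ambiguous block $i$. It returns a codeword with posterior probability in $[1/4,1/2]$, placed in that block and padded with zeros. If no block is ambiguous, it returns a fixed unit vector. When block $i$ is chosen, $\theta=\epsilon_i$ with posterior probability between $1/4$ and $1/2$, and otherwise $\theta\le\epsilon_i/2$. Consequently, under the prior, every estimator satisfies
\begin{equation}\label{eq:bayes}
\Prob\Big(|\hat\theta-\theta|\ge\tfrac14\min_i\epsilon_i\Big)\ge\frac14\Big[1-\prod_{i=1}^k\{1-A(n\epsilon_i^2)\}\Big].
\end{equation}
In each case below, we take the largest $L$ with $kL\le c_1d$, where $c_1=\min\{1,1/(2u_0)\}$. With the stated amplitudes, this ensures $kL\le p$ and $\|\gamma\|\le h$.

\emph{Part (i).} Take $k=L$, so that $L\asymp\sqrt d$. Draw the numbers $N\epsilon_i^2$ independently and uniformly from $[s_-/2,s_+]$. For each $n\in[N,2N]$, the number $n\epsilon_i^2$ is uniform on an interval that contains $[s_-,s_+]$ and has length at most $2s_+$. Hence $\E A(n\epsilon_i^2)\ge c/L$. By independence, the right side of \eqref{eq:bayes} has expectation at least $\{1-(1-c/L)^L\}/4$, which is bounded below by a universal $c_2>0$.

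By Fubini's theorem, for any given distribution of $n$ on $[N,2N]$, we can fix amplitudes for which the right side of \eqref{eq:bayes} averages at least $c_2$. The prior does not depend on $n$, and $\min_i\epsilon_i^2\ge cL/N$. The average Bayes risk is therefore at least $c\sqrt d/N$.

\emph{Parts (ii) and (iii).} By Lemma \ref{lem:code}, some $s_*\in[s_-,s_+]$ has $A(s_*)\ge c/\sqrt L$. Set $\epsilon_i^2=s_*/n$ for all $i$. For (ii), take $k=\lceil\sqrt L\,\rceil$, so that $L\asymp d^{2/3}$. The right side of \eqref{eq:bayes} is bounded below, and the squared risk is at least $cL/n$. For (iii), take $k=1$, so that $L\asymp d$. The fourth-power risk is then at least $c(L/n)^2/\sqrt L$. \qed

\subsection{Proof of Theorem \ref{thm:iid}(ii)}

\emph{Gaussian records.} Use the construction for Theorem \ref{thm:lower}(i) with $h^2=b/4$, $p=\lceil Nh^2\rceil$, and $n$ uniform on $\{N,\dots,2N-1\}$. All amplitudes are of order $\epsilon=(b/N)^{1/4}\le1$. Let the records be i.i.d.\ from $P_\gamma=\Normal(\gamma,I)$. Apply the rule to their mean, which is sufficient, and output $f_n(z)=\ind(\hat w^\top z>0)$. Then $\int f_n\,\mathrm dP_\gamma=\Phi(\hat w^\top\gamma)$, where $\Phi$ is the standard normal distribution function. Since $\Phi(\epsilon_i)-\Phi(\epsilon_i/2)\ge c\epsilon$, the argument for \eqref{eq:bayes} shows that every estimator of $\int f_n\,\mathrm dP_\gamma$ errs by at least $c\epsilon$ with probability at least $c_2$, when $n$ and $\gamma$ are random.

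\emph{Passing to a finite alphabet.} Let $m=2^b$, and attach a point $z_a\in\mathbb R^p$ to each letter $a\in\{1,\dots,m\}$. Put
\[
\Lambda(z)=e^{\gamma^\top z-\|\gamma\|^2/2},\qquad \bar\Lambda=\frac1m\sum_a\Lambda(z_a),\qquad \tilde P_\gamma(a)=\frac{\Lambda(z_a)}{m\bar\Lambda}.
\]
Given letters $a_1,\dots,a_n$, the algorithm computes $f_n$ from $z_{a_1},\dots,z_{a_n}$ and outputs the function $a\mapsto f_n(z_a)$. Its target is $\tilde\theta_n=\sum_a\tilde P_\gamma(a)f_n(z_a)$. Given $(n,\gamma)$, we compare two joint laws of the points and the letters.
\begin{itemize}
\item Under law 1, the points are i.i.d.\ $\Normal(0,I)$, and the letters are then i.i.d.\ from $\tilde P_\gamma$.
\item Under law 2, the letters are a uniform sample without replacement. Their points are i.i.d.\ from $P_\gamma$, and all other points are i.i.d.\ $\Normal(0,I)$.
\end{itemize}

Under law 2, let $f$ be any $[0,1]$-valued function determined by the sampled points. Given those points, the terms $\Lambda(z_a)f(z_a)$ for unsampled letters are independent, with mean $\int f\,\mathrm dP_\gamma$ and variance at most $e^{h^2}$. Each sampled term has mean at most $e^{h^2}$. Since $e^{h^2}\le2^{b/2}$ and $2^b\ge N^8$,
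\[
\E_2\Big|\frac1m\sum_a\Lambda(z_a)f(z_a)-\int f\,\mathrm dP_\gamma\Big|\le\Big(\frac{e^{h^2}}{m}\Big)^{1/2}+\frac{n(e^{h^2}+1)}{m}\le\frac{C}{N^2}.
\]
Taking $f=1$ gives $\E_2|\bar\Lambda-1|\le C/N^2$. Taking $f=f_n$, and using $|\tilde\theta_n-\bar\Lambda\tilde\theta_n|\le|\bar\Lambda-1|$, gives $\E_2|\tilde\theta_n-\int f_n\,\mathrm dP_\gamma|\le C/N^2=o(\epsilon)$. Under law 2, the letters and the unsampled points carry no further information about $\gamma$. Thus every estimator of $\tilde\theta_n$, even one that knows all the points, errs by at least $c\epsilon$ with probability at least $c_2-o(1)$.

On the support of law 2, the density of law 1 relative to law 2 is
\[
\bar\Lambda^{-n}\prod_{i=0}^{n-1}(1-i/m)\ge1-n|\bar\Lambda-1|-n^2/m .
\]
The total variation distance between the two laws is therefore $O(1/N)$, and the same lower bound holds under law 1. Apply it to the posterior mean of $\tilde\theta_n$ given $n$, the points and the letters. It follows that the Bayes risk, averaged over $n$ and over the points, is at least $c\epsilon^2$. Under law 1 the points are independent of $(n,\gamma)$, so some fixed choice of them has average Bayes risk at least $c\epsilon^2=c\sqrt{b/N}$. This choice defines the required algorithm. \qed

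\end{document}
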